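# On Feasibility Checks and Saturation Capacities in the General Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** resource allocation, submodular function, separation oracle, oracle complexity, scaling.

## Abstract

Moriguchi and Shioura (2004) asked whether computing a saturation capacity is as easy as checking feasibility in the general resource allocation problem with $n$ variables and $B$ units. We study this question in two models.

Suppose first that the constraints are accessible only through checks that return a violated constraint. Then the answer is no. We show that $\mathrm O(n\log(n\log B))$ checks suffice. For $\log\log B$ between $\log n$ and $2^{cn^{1/4}}$, this is optimal up to a factor polylogarithmic in $n\log\log B$, even for randomized algorithms and checks that return facets. In particular, optimization over polymatroids has no strongly polynomial reduction to separation alone.

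Suppose next that the check is a deterministic yes/no algorithm that works for all integer submodular functions by evaluating them, and that its time bound $F$ grows at least linearly. Then the whole allocation problem can be solved in $\mathrm O(F\log n\log(nB))$ time. Hochbaum's original claim was $\mathrm O(n(\log n+F)\log(B/n))$.

## 1 Introduction

In the general resource allocation problem, $B$ units are distributed among $n$ activities subject to submodular constraints:

$$
\text{(GAP)}\quad\left|\begin{array}{ll}
\text{Maximize} & f(x)=\sum_{j=1}^n f_j(x_j)\\
\text{subject to} & x(N)=B,\quad x(A)\le r(A)\ \ (A\subseteq N),\quad x\ge 0,\quad x\in\mathbb Z^n.
\end{array}\right.
$$

Here $N=\{1,\dots,n\}$ with $n\ge2$, and $x(A)=\sum_{j\in A}x_j$. Each $f_j$ is concave and can be evaluated in constant time, and $r:2^N\to\mathbb Z$ is submodular with $r(\emptyset)=0$. General lower bounds on $x$ are removed by translation. We assume that (GAP) has a solution. In complexity bounds, $\log t$ means $\max\{1,\log_2t\}$.

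Let $P(r)=\{x\in\mathbb R^n\mid x(A)\le r(A)\ (A\subseteq N)\}$. A vector $x\ge0$ in $P(r)$ with $x(N)\le B$ is *feasible*. Its *saturation capacity* $\widehat c(x,i)$ is the largest feasible increment of $x_i$.

Hochbaum (1994) claimed the bound $\mathrm O(n(\log n+F)\log(B/n))$ for (GAP), where $F$ is the time of a feasibility check. Moriguchi and Shioura (2004) found an error and repaired it, at the price of replacing $F$ by the time $\widetilde F$ of computing a saturation capacity. Their algorithm and the decomposition algorithm of Groenevelt (1991) are the standard bounds for the general problem; see Schoot Uiterkamp et al. (2020, Table 3). Moriguchi and Shioura observed that a check finds some violated constraint, whereas a saturation capacity finds a most violated one. They left open whether $F=\widetilde F$.

Our first aim is to determine how many violated constraints are needed to find a most violated one, when the checks are the only access to $r$. Bisection uses $\mathrm O(\log B)$ checks. We show that $\mathrm O(n\log(n\log B))$ checks suffice (Theorem 3.1). We also construct polymatroids on which randomized algorithms need

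$$\Omega\!\left(\frac{n\log\log B}{\log^5(n\log\log B)}\right)$$

checks (Theorem 2.5). The construction covers every order of magnitude of $\log\log B$ from $\log n$ to $2^{cn^{1/4}}$, for a constant $c>0$. At the top of this range, $2^{\Omega(n^{1/4})}$ checks are necessary.

Frank and Tardos (1987) reduced linear optimization to separation in strongly polynomial time when the constraints, including their right-hand sides, have polynomial encoding length. Dadush et al. (2022, Proposition 1.1 of the full version) showed that no deterministic reduction exists if the constraints are unrestricted. Our lower bound shows that large right-hand sides alone rule out such a reduction, even with randomization and even for polymatroids. This uses the absence of other access to $r$. When $r$ can also be evaluated, $\mathrm O(n^2)$ checks minimize a submodular function (Fujishige and Iwata 2002).

Our second aim concerns that richer model. Take any deterministic algorithm that decides feasibility for all integer submodular functions by evaluating them, with a time bound $F$ that grows at least linearly in the number of variables. By observing which sets it evaluates, we solve all of (GAP) in $\mathrm O(F\log n\log(nB))$ time (Theorem 4.5). For $B\ge n^2$, this improves even Hochbaum's original claim by a factor $n/\log n$.

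## 2 Feasibility Oracles and Counterexamples

A *feasibility oracle* receives a vector $x$. It either confirms that $x\in P(r)$, or returns a set $A$ with $x(A)>r(A)$ together with the value $r(A)$. In Sections 2 and 3 the algorithm knows $n$, $B$ and $f$, and learns about $r$ only from this oracle. The lower bound allows real query vectors and unlimited computation. We write $e^j$ for the $j$-th unit vector and $e$ for the all-one vector.

**Example 2.1.** Take a finite list of subsets of $N$ with at least two elements each, called *terms*, and give them positive integer weights. Let $C$ be an integer larger than the total weight. Let $d(A)$ be the total weight of the terms contained in $A$, and put

$$r(A)=C|A|-d(A).$$

The function $d$ is supermodular, so $r$ is a strictly increasing polymatroid rank function. With $y=Ce-x$, a set $A$ is violated exactly when $d(A)>y(A)$.

The *reluctant oracle* returns the violated set with the least $d(A)$. It breaks ties first by cardinality and then by a fixed order. No proper subset of the returned set $A$ is violated, so there is no nontrivial partition with $r(A)=r(A')+r(A\setminus A')$. Since $r$ is strictly increasing, the returned inequality defines a facet of the polymatroid (Edmonds 1970). □

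If the weights grow quickly, this oracle discloses the light terms first. However, an algorithm can make $y$ huge on a set $X$ and thereby suppress every term that meets $X$. We therefore arrange the terms in many levels, so that suppressing one level almost surely suppresses all heavier ones. It is convenient to construct their complements.

Fix an integer $b\ge2$, and put $\kappa=20b^3$ and $m=4b\kappa=80b^4$. The numbers $\kappa,2\kappa,\dots,b\kappa$ are called *labels*.

**Lemma 2.2.** *Let $m/2+2\kappa\le\mu\le m$, and let $t$ be a label. There is a list $\mathcal C(\mu,t)$ of at most $m2^m+1$ subsets of a $\mu$-element set, each of size $\mu-2\kappa$, with the following properties.*

*(i) Every $t$-element set lies in at least one and at most $12m$ members.*

*(ii) Let $X$ be a fixed subset with $|X|\ge t+\kappa$. After a uniformly random permutation of the ground set, the expected number of members containing $X$ is at most $(m+1)\exp(-10b^2)$.*

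*Proof.* Let $\pi\ge2^{-m}$ be the probability that a uniformly random $(\mu-2\kappa)$-element subset contains a given $t$-element set. Draw $\lceil m/\pi\rceil$ such subsets independently. The number containing a given $t$-element set is binomial with mean in $[m,m+1]$. It is zero with probability at most $\exp(-m)$, and by the Chernoff bound it exceeds $12m$ with probability at most $2^{-12m}$. A union bound over at most $2^m$ sets shows that some outcome satisfies (i).

Each permuted member contains $X$ with probability at most $\pi(1-2\kappa/m)^\kappa\le\pi\exp(-10b^2)$. This gives (ii). □

We now build a random tree of depth $b$ whose nodes are subsets of an $m$-element set $U$. The root is $U$ and carries the empty word. Let $V$ be a node of depth $a<b$ with word $(t_1,\dots,t_a)$. For every label $t\ge t_a$ (every label, if $a=0$), place a copy of $\mathcal C(|V|,t)$ on $V$ by an independent uniformly random bijection. Its members become children of $V$, with word $(t_1,\dots,t_a,t)$.

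The leaves have size $m/2$, and there are at most $\nu=2^{2mb}$ of them. Their words are the $\binom{2b-1}{b}\ge2^{b-1}$ nondecreasing sequences of $b$ labels. List these words in decreasing lexicographic order. *Level $k$* consists of the leaves with the $k$-th word. A level *covers* $X$ if one of its leaves contains $X$.

**Lemma 2.3.** *Condition on the bijections that produce the leaves of levels $1,\dots,k$ and their ancestors. Fix $X\subseteq U$ such that level $k$ does not cover $X$ or $|X|\ge m/2$. Then some later level covers $X$ with probability at most $\varepsilon=\exp(-4b^2)$.*

*Proof.* Let $(t_1,\dots,t_b)$ be the $k$-th word. The path from the root to a later leaf passes from a node $V$ with word $(t_1,\dots,t_{a-1})$ to a child with label $t\le t_a-\kappa$, for some $a$. The node $V$ is fixed by the conditioning. The bijection for $(V,t)$ is still uniformly random.

Suppose that some node with word $(t_1,\dots,t_{a-1})$ contains $X$. We claim that $|X|>t_a$. This is clear if $|X|\ge m/2$. Otherwise, if $|X|\le t_a\le\dots\le t_b$, repeated use of Lemma 2.2(i) would give a leaf of level $k$ containing $X$, contrary to the assumption.

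It follows that $|X|$ exceeds $t_1,\dots,t_{a-1}$. By Lemma 2.2(i), at most $(12m)^{a-1}$ nodes with this word contain $X$. Also $|X|\ge t+\kappa$, so Lemma 2.2(ii) applies to each of them. Summing over $a$ and $t$, the probability is at most

$$b^2(12m)^b\exp(-10b^2)\le\varepsilon,$$

where we used $12m=960b^4\le\exp(5b)$. □

We next combine many such trees at widely separated scales, each shielding the next. Layers at separated scales were used for a different lower bound by Chakrabarty et al. (2022).

**Example 2.4.** Given $n$ and $L$, put $b=\lceil\log(nL)\rceil+1$, and assume $m\le n/2$. Choose two elements $z,z'\in N$. Among the other elements choose $p=\lfloor(n-2)/m\rfloor$ disjoint *blocks* $U_1,\dots,U_p$ of size $m$. Build an independent tree on each block and keep its first $L$ levels.

Put $Z_j=\{z\}\cup U_1\cup\dots\cup U_{j-1}$. A leaf $Y$ of level $k$ in block $j$ gives the term

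$$Z_j\cup(U_j\setminus Y),\quad\text{of weight }K^{\eta_{jk}},\quad\text{where }K=2^{3mb}.$$

To define the exponents, put $H=20nL$ and $w_k=(4H)^{L+1-k}$. Draw independent uniform digits $\xi_{jk}\in\{1,\dots,H\}$, and let

$$\eta_{jk}=(p-j)w_0+\sum_{a=1}^k\xi_{ja}w_a .$$

Thus weights increase with the level and decrease with the block. We have $\sum_{a>k}\xi_{ja}w_a\le w_k/3$ for $k\ge0$, and $K\ge2\nu$. Hence, for $1\le k\le L$,

$$\text{the total weight of blocks } j,\dots,p\ \text{ is at most }\ K^{\eta_{jL}+1}\le K^{\eta_{jk}+w_k/2}.\tag{2.1}$$

Define $r$ as in Example 2.1 with $C=K^{pw_0}$, which exceeds the total weight $T$ of all terms. Put $B=(n-1)C$. Then $\log\log B=\Theta(L\log(nL))$.

Let $x^0$ equal $0$ on $z,z'$ and $C$ elsewhere. Every term contains $z$ and avoids $z'$. Hence $x^0$ is feasible and $\widehat c(x^0,z)=C-T$. Moreover, (GAP) with objective $x(N\setminus\{z,z'\})+x(N\setminus\{z'\})$ has the unique optimal solution $x^0+(C-T)e^z+Te^{z'}$. Solving either problem therefore determines $T$. □

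**Theorem 2.5.** *There is a constant $c>0$ such that the following holds whenever $\log(nL)\le cn^{1/4}$. On the random polymatroid of Example 2.4 with its reluctant oracle, every randomized algorithm that makes at most $cnL/\log^4(nL)$ checks computes $\widehat c(x^0,z)$ with probability less than $1/5$. The same holds for solving (GAP) with the stated linear objective.*

*Proof.* For small $c$ we have $m\le n/2$, and the number of checks is less than $pL$. Fix the random bits of the algorithm, and order the pairs $(j,k)$ lexicographically. The *data* of $(j,k)$ are $\xi_{jk}$ and the bijections needed for level $k$ of block $j$.

Define an *ideal run* of the algorithm as follows. Its $q$-th check is answered by the reluctant oracle of the function $r'(A)=C|A|-d'(A)$ that keeps only the terms of the first $q$ pairs. The $q$-th query of this run depends only on the data of the first $q-1$ pairs. We claim that the answers of $r$ and $r'$ to this query differ with probability at most $(m+1)/H+\varepsilon$.

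Let $(j,k)$ be the $q$-th pair, let $x$ be the query, and put $y=Ce-x$ and $Z=Z_j$. Call the terms of $r'$ *present* and the others *future*. Call the terms of blocks before $j$ *old*. They are present and lie inside $Z$, while every other term properly contains $Z$. Let $D$ be the total weight of the old terms, and put $y_0=y(Z)-D$.

If a set contains a future term, its $d$-value exceeds the total present weight. For a future term of block $j$, the value is at least $D+K^{\eta_{jk}+1}>D+\nu K^{\eta_{jk}}$. A future term of a later block itself contains all present terms. On every other set, $d=d'$. Consequently:

$$\text{if } r' \text{ returns a set that contains no future term, the answers agree.}\tag{2.2}$$

If $y$ has a negative component, $r'$ returns a singleton and (2.2) applies. So assume $y\ge0$. By minimality, any set returned by $r'$ is then a union of present terms. If $y_0<0$, then $Z$ is violated and $d'(Z)=D$. In that case the returned set is a union of old terms, and (2.2) applies again. So assume also $y_0\ge0$.

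The $m+1$ numbers $y_0$ and $y_i$ $(i\in U_j)$ are independent of $\xi_{jk}$. The intervals

$$\bigl[K^{\eta_{jk}-1},\,K^{\eta_{jk}+w_k/2}\bigr]$$

for the $H$ values of $\xi_{jk}$ are disjoint. Except with probability $(m+1)/H$, each of these numbers is therefore *small* (below the interval) or *large* (above it). Assume this, and let $X=\{i\in U_j\mid y_i\text{ is large}\}$. We use two facts.

* **(a)** If $A\supseteq Z$ is violated for $r$ or $r'$, then $y_0$ is small and $A\cap X=\emptyset$. This follows from (2.1).
* **(b)** If $y_0$ is small, every term of the pair $(j,k)$ that is disjoint from $X$ is violated for $r'$. This follows from $(m+1)K^{\eta_{jk}-1}<K^{\eta_{jk}}$.

Below, levels refer to block $j$.

*Case 1: $r'$ confirms $x$.* If the answers differ, some set $A$ that is violated for $r$ contains a future term. By (a) and (b), $A\cap X=\emptyset$ and level $k$ does not cover $X$. In particular $X\ne\emptyset$, so $A$ does not contain $U_j$, and the future term belongs to block $j$. Hence a later level covers $X$.

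*Case 2: $r'$ returns $A$.* Put $X'=U_j\setminus A$. If the answers differ, $A$ contains a future term by (2.2). Since $A\subseteq Z\cup U_j$, this term belongs to block $j$. Thus $A\supseteq Z$ and a later level covers $X'$. If level $k$ also covers $X'$, then $A$ contains a term of the pair $(j,k)$. That term is violated by (a) and (b), so it equals $A$ by minimality, and $|X'|=m/2$.

In both cases, disagreement requires a later level to cover a set that satisfies the hypothesis of Lemma 2.3. The case and the set are determined by the data of the first $q$ pairs. This event therefore has probability at most $\varepsilon$, which proves the claim.

By a union bound, the real run differs from the ideal run with probability at most $pL((m+1)/H+\varepsilon)<0.11$. The ideal run makes fewer than $pL$ checks, so its output is independent of $\xi_{pL}$. With all other data fixed, $T$ is strictly increasing in $\xi_{pL}$. Hence the ideal output is correct with probability at most $1/H$. The sum of the two probabilities is less than $1/5$. □

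Substituting $\log\log B=\Theta(L\log(nL))$ gives the bound displayed in the introduction. For large $n$, the choice $L=\lfloor2^{cn^{1/4}}/n\rfloor$ gives $2^{\Omega(n^{1/4})}$.

## 3 Computing a Saturation Capacity from Violated Constraints

In this section we show that Theorem 2.5 is nearly tight. Submodularity restricts only pairs of incomparable sets, so it is preserved when the value at the empty set or at the whole ground set is lowered. From now on we replace $r(N)$ by $B$. An oracle for the new function first tests $x(N)\le B$ and then calls the given oracle.

Fix a feasible integer vector $x$ and an index $i$. Put $g(A)=r(A)-x(A)$, and for an integer $\tau\ge0$ define

$$\mu(\tau)=\min\{g(A)+\tau|A|\mid i\in A\subseteq N\}.$$

Then $\widehat c(x,i)=\mu(0)$. For an integer $t$, let *test*$(\tau,t)$ be the check of $x+te^i-\tau e$. This vector may have negative components, and it violates no set avoiding $i$. Hence the test passes exactly when $t\le\mu(\tau)$. Otherwise it supplies a set $A\ni i$ with $g(A)+\tau|A|<t$, together with $g(A)$.

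**Procedure capacity$(x,i)$**

**Step 0:** Put $A=N$.

**Step 1:** By bisection on the exponent, find the least $\theta\in\{1,2,4,\dots,2^{\lceil\log B\rceil}\}$ for which *test*$(0,g(A)-\theta)$ passes.

**Step 2:** If $\theta<16n^2$, find $\mu(0)$ by bisection in $[g(A)-\theta,\,g(A)]$, output it, and stop.

**Step 3:** Put $\tau=\lfloor\theta/(4n^2)\rfloor$. By bisection on $t$ in *test*$(\tau,t)$, find $A'\ni i$ with $g(A')+\tau|A'|\le\mu(\tau)+\tau/4$. Set $A\leftarrow A'$ and go to Step 1. □

Goemans et al. (2017) showed that a geometrically varying sequence of values of a nonnegative submodular function has length $\mathrm O(n^2)$. The penalty $\tau|A|$ forces our sets to form a chain, which gives a linear bound.

**Theorem 3.1.** *With any feasibility oracle, Procedure capacity$(x,i)$ computes $\widehat c(x,i)$ using $\mathrm O(n\log(n\log B))$ checks.*

*Proof.* Put $\sigma(A)=g(A)-\mu(0)$. Initially $\sigma(A)\le B$, and (3.1) below shows that it decreases. Step 1 thus finds $\theta\ge\sigma(A)$ with $\mathrm O(\log\log B)$ checks. Step 2 is correct and uses $\mathrm O(\log n)$ checks.

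In Step 3 we have $\theta/2<\sigma(A)\le\theta$ and $\tau\ge\max\{4,\theta/(8n^2)\}$. The bisection maintains an integer interval containing $\mu(\tau)$, and a set whose penalized value is at most the upper end. It starts from $[g(A)-\theta,\ g(A)+\tau n]$ and the set $A$, and reaches length $\tau/4$ after $\mathrm O(\log n)$ checks. Since $\mu(\tau)\le\mu(0)+\tau n$ and $|A'|\ge1$,

$$\sigma(A')\le n\tau<\frac{\sigma(A)}{2n}.\tag{3.1}$$

Let $\tau_k$ and $A_k$ be the parameter and the result of the $k$-th execution of Step 3. Applying (3.1) twice gives $\sigma(A_{k+1})<\sigma(A_k)/(2n)\le\tau_k/2$.

Suppose that $I=A_k\cap A_{k+1}$ is a proper subset of $A_k$. It contains $i$, and submodularity gives

$$g(I)\le g(A_k)+g(A_{k+1})-g(A_k\cup A_{k+1})\le g(A_k)+\sigma(A_{k+1}).$$

Therefore $g(I)+\tau_k|I|<g(A_k)+\tau_k|A_k|-\tau_k/2$, contrary to the choice of $A_k$. Hence $A_k\subseteq A_{k+1}$. The inclusion is strict because $\sigma$ decreases, so Step 3 is executed at most $n$ times. □

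The decomposition algorithm of Groenevelt (1991) solves (GAP) through at most $2n-1$ subproblems. Each subproblem solves an allocation problem with a single sum constraint, raises the variables one at a time toward that solution as far as feasibility permits, and splits off the saturated variables. Variables outside the subproblem are held at zero or at their already computed optimal values. The algorithm thus accesses $r$ through $\mathrm O(n^2)$ saturation capacities, and we obtain the following.

**Corollary 3.2.** *With any feasibility oracle, (GAP) can be solved in polynomial time using $\mathrm O(n^3\log(n\log B))$ checks.*

## 4 A Scaling Algorithm Based on Any Feasibility Algorithm

In this section $r$ can be evaluated in time $\mathrm{EO}\ge n$. Let $\mathcal A$ be a deterministic algorithm that decides whether $x\in P(\rho)$ and outputs only yes or no. We make three assumptions.

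* It is correct for every integer vector $x$ and every integer-valued submodular function $\rho$ with $\rho(\emptyset)=0$.
* It accesses $\rho$ only by evaluations.
* On $m$ elements it takes time at most $F(m)$, counting $\mathrm{EO}$ per evaluation, and $F(m)/m$ is nondecreasing.

Put $F=F(n)$. At least one evaluation is necessary, so $F(m)\ge\mathrm{EO}\ge n$. Each function passed to $\mathcal A$ below can be evaluated in $\mathrm O(\mathrm{EO})$ time. Arithmetic operations, including rounding, have unit cost.

On a ground set $M$, put $q(A)=|A|\,|M\setminus A|$. For incomparable sets $A$ and $A'$,

$$q(A)+q(A')-q(A\cup A')-q(A\cap A')=2|A\setminus A'|\,|A'\setminus A|\ge2.\tag{4.1}$$

Iwata (1997) used this slack to make a rounded function submodular. We do the same below, but first we use it to force $\mathcal A$ to disclose a minimizer.

**Lemma 4.1.** *Let $g$ be an integer-valued submodular function on $m$ elements, with $g(\emptyset)=0$ and $\min g\ge-R$ for a known integer $R\ge1$. A minimizer of $g$ can be found with $\mathrm O(\log(mR))$ runs of $\mathcal A$.*

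*Proof.* Put $h=m^2g+q$. Since $0\le q<m^2$, every minimizer of $h$ minimizes $g$.

For an integer $t\le0$, let $h_t(\emptyset)=0$ and $h_t(A)=h(A)-t$ for $A\neq\emptyset$. By (4.1), $h_t$ is submodular with slack at least two on incomparable pairs. Moreover, $0\in P(h_t)$ exactly when $t\le\min h$. Bisection in $[-m^2R,0]$ therefore finds $t^*=\min h$. If $t^*=0$, return $\emptyset$.

Otherwise run $\mathcal A$ on $h_{t^*}$ and the vector $0$. The answer is yes. Let $S\ne\emptyset$ minimize $h$, so that $h_{t^*}(S)=0$. Lowering this single value to $-1$ preserves submodularity and changes the correct answer. Hence the run must evaluate $S$. Return any nonempty evaluated set of value zero. □

We next describe the optimal solution. A *path* is a two-way infinite sequence of integer vectors in which each step adds a unit vector and each coordinate takes all integer values. The step that raises coordinate $j$ to $\xi$ is the *unit* $(j,\xi)$. The path $\Gamma$ of (GAP) takes the units in this order:

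1. those with $\xi\le0$;
2. those with $1\le\xi\le B$, by nonincreasing marginal value $f_j(\xi)-f_j(\xi-1)$;
3. those with $\xi>B$.

Remaining ties are broken by increasing $(\xi,j)$. By concavity this defines a path. It passes through $0$, and two units can be compared in constant time.

A set $A$ is *tight* for $x\in P(\rho)$ if $x(A)=\rho(A)$. Tight sets are closed under union and intersection, and $x$ is a *base* if the ground set is tight. We say that $y$ *splits* a base $x$ if there is a tight set $T$ with $x\le y$ on $T$ and $x\ge y$ outside $T$.

Write $t^+=\max\{t,0\}$. For every base $x$, vector $y$ and set $A$,

$$\rho(A)-y(A)+\sum_j(y_j-x_j)^+=\bigl(\rho(A)-x(A)\bigr)+\sum_{j\in A}(x_j-y_j)^++\sum_{j\notin A}(y_j-x_j)^+.\tag{4.2}$$

The right-hand side is nonnegative. If $y$ splits $x$, it vanishes at $T$, and hence equals $\rho(A)-y(A)-\min(\rho-y)$ for every $A$. In that case every minimizer $S$ of $\rho-y$ is tight, with $x\le y$ on $S$ and $x\ge y$ outside $S$.

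The next lemma is a form of the greedy theorem (Federgruen and Groenevelt 1986).

**Lemma 4.2.** *For every integer-valued submodular $\rho$ with $\rho(\emptyset)=0$ and every path, there is an integer base, called the greedy base, that is split by every point of the path. The greedy base $x^*$ of $r$ and $\Gamma$ is optimal for (GAP).*

*Proof.* Start at a point of the path that lies in $P(\rho)$. For earlier points, $T=\emptyset$ will do. Follow the path, and at each unit increase the corresponding variable by one if the result stays in $P(\rho)$. A refused variable lies in a tight set and never increases again. Every variable is eventually refused, so the result is a base.

When the walk reaches $y$, let $T$ be the largest tight set. The variables in $T$ have their final values, which are at most $y_j$. The others have never been refused and currently equal $y_j$. Hence $y$ splits the final base.

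Now let $x$ be any solution of (GAP). By (4.2), for every $y\in\Gamma$,

$$\sum_j(y_j-x_j^*)^+=-\min(r-y)\le\sum_j(y_j-x_j)^+.$$

Taking $y=0$ gives $x^*\ge0$. Thus both vectors use exactly $B$ units with $1\le\xi\le B$. By the inequality, the $k$-th such unit of $x^*$ comes no later than that of $x$, for every $k$. Hence $f(x^*)\ge f(x)$. □

For an integer $s\ge2$, put $r_s(A)=\lfloor r(A)/s\rfloor+|A|(n-|A|)$. This function is submodular by (4.1). The points $\lfloor y/s\rfloor$ $(y\in\Gamma)$, without repetitions, form a path $\Gamma_s$. Its unit $(j,\xi)$ is ordered like the unit $(j,s\xi)$ of $\Gamma$. Let $x^{(s)}$ be the greedy base of $r_s$ and $\Gamma_s$. For $s=1$, put $r_1=r$, $\Gamma_1=\Gamma$ and $x^{(1)}=x^*$.

**Lemma 4.3 (proximity).** *We have $|sx^{(s)}_j-x_j^*|\le2n^2s$ for every $j$.*

*Proof.* Let $s\ge2$, $y\in\Gamma$ and $y'=\lfloor y/s\rfloor$, and let $A$ minimize $r_s-y'$. The set function $s(r_s-y')-(r-y)$ takes values in $[-s,\ s(n^2/4+n)]$. Hence $A$ minimizes $r-y$ up to an error of $E=s(n^2/4+n+1)$.

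First choose $y$ with $y_j=s(x^{(s)}_j-1)$. Then (4.2) for $r_s$ gives $j\notin A$, and (4.2) for $r$ gives $y_j-x_j^*\le E$. Next choose $y$ with $y_j=s(x^{(s)}_j+1)$. In the same way, $j\in A$ and $x_j^*-y_j\le E$. Finally, $E+s\le2n^2s$. □

It remains to compute a greedy base $x$ of a function $\rho$ when integer bounds $a\le x\le u$ are known. Recursive splitting at a threshold is familiar from continuous problems (Hochbaum 2001, Tarjan et al. 2006, Bach 2013). We choose the threshold by a weighted median, as in selection from sorted lists (cf. Frederickson and Johnson 1982).

The procedure takes disjoint sets $Z$ and $M$ such that $Z$ and $Z\cup M$ are tight for $x$. The first call has $Z=\emptyset$ and $M=N$. Put $\rho_M(A)=\rho(Z\cup A)-\rho(Z)$ for $A\subseteq M$.

**Procedure split$(Z,M)$**

**Step 0:** Put $w_j=u_j-a_j$ and $w=\sum_{j\in M}w_j$. If $w\le1$, determine $x$ on $M$ from $x(M)=\rho_M(M)$ and return.

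**Step 1:** Give the unit $(j,a_j+\lceil w_j/2\rceil)$ the weight $w_j$, for each $j\in M$ with $w_j>0$. The *pivot* is the first of these units, in path order, at which the cumulative weight reaches $w/2$. Let $y$ be the point of the path just after the pivot.

**Step 2:** For each $j\in M$, find $\bar y_j=\max\{a_j,\min\{y_j,u_j\}\}$ by bisection. Find a minimizer $S$ of $\rho_M-\bar y$ by Lemma 4.1 with $R=w$.

**Step 3:** Set $u_j\leftarrow\bar y_j$ for $j\in S$, and $a_j\leftarrow\bar y_j$ for $j\in M\setminus S$. Call *split*$(Z,S)$ and *split*$(Z\cup S,M\setminus S)$, omitting a call whose second argument is empty. □

**Lemma 4.4.** *If initially $\sum_j(u_j-a_j)\le n^{\mathrm O(1)}$, then split$(\emptyset,N)$ finds $x$ in $\mathrm O(F\log^2n)$ time.*

*Proof.* The restriction of $x$ to $M$ is a base of $\rho_M$. Let $T$ witness that $y$ splits $x$. The set $Z\cup(T\cap M)=(Z\cup T)\cap(Z\cup M)$ is tight, and clipping to $[a_j,u_j]$ is monotone and fixes $x_j$. Hence $\bar y$ splits the restriction. By (4.2), the minimum in Step 2 is at least $-w$, the set $Z\cup S$ is tight, and the new bounds are valid.

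We show that each recursive call has total width at most $7w/8$. In the second call, every variable whose weighted unit is at or before the pivot is absent or has its width at least halved. This leaves at most $3w/4$.

In the first call, the same holds for the variables whose weighted unit is after the pivot. The pivot variable $k$ retains width at most $\lceil w_k/2\rceil$. There are two cases.

* If $w_k\ge2$, then $\lceil w_k/2\rceil\le2w_k/3$. The variables from the pivot onward have weight more than $w/2$, so at most $5w/6$ remains.
* If $w_k=1$, the variables after the pivot have weight at least $(w-1)/2\ge w/4$, so at most $7w/8$ remains.

The recursion therefore has depth $\mathrm O(\log n)$. A call takes $\mathrm O(|M|\log n)$ time for the median and the bisections, and $\mathrm O(F(|M|)\log n)$ time for Lemma 4.1. The sets $M$ at any one depth are disjoint, so $\sum_MF(|M|)\le F$. □

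**Algorithm SCALE**

**Step 0:** Let $s$ be the least power of $n$ with $s\ge B$. Put $v=0$.

**Step 1:** Compute $x^{(s)}$ by *split*$(\emptyset,N)$ for $r_s$ and $\Gamma_s$, with $a=v-4n^3e$ and $u=v+4n^3e$.

**Step 2:** If $s=1$, output $x^{(1)}$ and stop. Otherwise set $v\leftarrow nx^{(s)}$ and $s\leftarrow s/n$, and go to Step 1. □

**Theorem 4.5.** *Under the assumptions of this section, Algorithm SCALE solves (GAP) in $\mathrm O(F\log n\log(nB))$ time.*

*Proof.* In the first phase, $0\le x^*_j\le s$, so Lemma 4.3 gives $|x_j^{(s)}|\le2n^2+1$. In a later phase, Lemma 4.3 for $s$ and $ns$ gives $|x^{(s)}_j-nx_j^{(ns)}|\le2n^2+2n^3$. The bounds in Step 1 are therefore valid, and the output is optimal by Lemma 4.2. There are $\mathrm O(\log(nB)/\log n)$ phases, and each takes $\mathrm O(F\log^2n)$ time by Lemma 4.4. □

Conversely, deciding whether $x\in P(r)$ reduces to one instance of (GAP) and $n+1$ evaluations. Maximize $\sum_j\min\{v_j,x_j\}$ over the bases $v$, all of which satisfy $v_j\ge r(N)-r(N\setminus\{j\})$, and compare the optimum with $x(N)$. For general submodular functions, allocation and feasibility checking thus have the same complexity up to logarithmic factors in $n$ and the size of the function values. Theorem 4.5 does not apply to checks designed for a special class, such as the incremental checks for nested constraints, because it runs $\mathcal A$ on modified functions.

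We close by returning to the question whether $F=\widetilde F$. When the check is the only access to $r$, Theorems 2.5 and 3.1 give a negative answer and determine the overhead, in the stated range, up to polylogarithmic factors. When $r$ can be evaluated, Theorem 4.5 shows that the entire problem costs only $\mathrm O(\log n\log(nB))$ checks' worth of time. We have not decided whether, in this second model, a single saturation capacity can always be computed in $\mathrm O(F)$ time.
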